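\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{example*}{Example}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\S{{\mathbb S}}
\def\Var{{\rm Var}}
\def\HS{{\rm HS}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}

\title[Sharp rates for typical distributions]{Sharp rates for Sudakov's typical distributions\\ and higher order concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60E15, 60F05, 60G15, 52A23}
\keywords{Berry--Esseen bounds, empirical processes, higher order concentration, Stiefel manifold, Sudakov's typical distributions, weighted sums}

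\begin{document}

\begin{abstract}
We study the Kolmogorov distance between the law of a weighted sum $\langle X,\theta\rangle$ and the standard normal law, where $\theta$ is uniform on the unit sphere and the coordinates of $X\in\R^n$ may be dependent. If $\E|X|^2=n$ and $X$ has finite fourth moments, we bound this distance by a thin-shell term and the first four moments of the inner product of two independent copies of $X$. If $|X|^2=n$, these moments determine the mean distance up to absolute constants. For centered isotropic vectors satisfying a second order correlation condition we obtain the rate $1/n$. This removes the logarithmic factor and the symmetry assumption from a theorem of Bobkov, Chistyakov and G\"otze. Combined with recent work on the KLS conjecture, it gives the optimal Kolmogorov rate for random marginals of convex bodies. The upper bound extends to projections of fixed dimension, tested on sets defined by boundedly many polynomials of bounded degree. The main tool is a concentration inequality of arbitrary order for empirical processes of arbitrarily correlated Gaussian variables.
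\end{abstract}

\maketitle

\section{Introduction}

\subsection{Weighted sums and concentration on the sphere}
Let $\nu_n$ be the uniform distribution on the Euclidean unit sphere $\S^{n-1}$, $n\ge2$, and let $\E_\theta$ denote integration with respect to $\nu_n$. For a random vector $X$ in $\R^n$, put
\[
F_\theta(x):=\P(\langle X,\theta\rangle\le x),\qquad F:=\E_\theta F_\theta .
\]
Sudakov \cite{Sud78} deduced from spherical concentration that in high dimension most $F_\theta$ are close to the typical distribution $F$, provided the sums $\langle X,\theta\rangle$ have bounded second moments. If $|X|/\sqrt n$ is concentrated near $1$, then $F$ is in turn close to the standard normal distribution function $\Phi$. No independence is involved, and this principle underlies the central limit theorem for convex bodies \cite{ABP03,Kla07}.

The basic quantitative problem, to which much of the monograph \cite{BCG23} is devoted, is to find the size of the Kolmogorov distance $\rho(F_\theta,\Phi):=\sup_x|F_\theta(x)-\Phi(x)|$. For independent standardized coordinates, Klartag and Sodin \cite{KS12} proved that
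\begin{equation}\label{eq:KS}
\E_\theta\,\rho(F_\theta,\Phi)\le\frac{C\beta_4}{n},\qquad \beta_4:=\frac1n\sum_{i=1}^n\E X_i^4 .
\end{equation}
Thus typical weights do much better than equal weights, for which the Berry--Esseen rate $1/\sqrt n$ cannot be improved in general.

Bobkov, Chistyakov and G\"otze found a substitute for independence. Call $X$ isotropic if $\E XX^T=I$, and let $\Lambda$ be the best constant in the \emph{second order correlation condition}
\begin{equation}\label{eq:Lambda}
\Var\langle AX,X\rangle\le\Lambda\,\|A\|_\HS^2\qquad\text{for all symmetric }A\in\R^{n\times n}.
\end{equation}
They showed in \cite{BCG20a} that for isotropic $X$ with a symmetric distribution,
\begin{equation}\label{eq:BCG}
\E_\theta\,\rho(F_\theta,\Phi)\le C\Lambda\,\frac{\log n}{n}.
\end{equation}
In \cite{BCG20b} the same rate is obtained for centered isotropic vectors without symmetry, under the stronger hypothesis of a Poincar\'e inequality. With only second moment and thin-shell assumptions, the known rate is $(\log n)/\sqrt n$ \cite{BCG18}. In the other direction, expansions of the $L^2$-distance give lower bounds which match these rates in several examples, up to powers of $\log n$, cf.\ \cite{BCG23}. To our knowledge, it has remained open whether the logarithms are needed.

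They arise because $\theta\mapsto F_\theta(x)$ need not be continuous. Spherical concentration is therefore applied to characteristic functions, and a smoothing inequality then adds up about $\log n$ dyadic ranges of frequencies. For smooth functionals there is no such loss: G\"otze and Sambale \cite[Sect.\ 5]{GS24} use higher order concentration to obtain deviations of order $1/n$ for a general scheme of smooth symmetric functions of $\theta$. Our starting point is the question whether a higher order concentration bound holds for the distribution function itself, uniformly in $x$.

\subsection{Main results and overview}
We show that it does. Let $Y$ be an independent copy of $X$ and $\xi:=\langle X,Y\rangle/n$. For every random vector with $|X|^2=n$, we prove that
\begin{equation}\label{eq:formula}
\E_\theta\,\rho(F_\theta,\Phi)\asymp\Big(\E\xi+\Big(\E\xi^2-\frac1n\Big)+\E\xi^3+\E\xi^4\Big)^{1/2}
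\end{equation}
with absolute constants. With an additional thin-shell term, the upper bound holds whenever $\E|X|^2=n$ and $\E|X|^4<\infty$. The material is arranged as follows.
\begin{itemize}
\item Section \ref{sec:results} \emph{Sudakov-type results with sharp rates} states \eqref{eq:formula} and the corresponding tail bound as Theorem \ref{th:main}. Its consequences include \eqref{eq:KS} and the bound \eqref{eq:BCG} without the logarithm, for all centered isotropic vectors. We also give a version for Stiefel manifolds and remove the logarithm from the rate $(\log n)/\sqrt n$.
\item Section \ref{sec:gauss} \emph{Higher order concentration for Gaussian empirical processes} contains the main tool, Theorem \ref{th:max}. For classes with polynomial bracketing numbers, it bounds the remainder of the Hermite expansion of an empirical process, uniformly over the class and for any correlation structure.
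\item Section \ref{sec:proofs} \emph{From Gaussian to spherical weights} derives the results of Section \ref{sec:results}.
\end{itemize}
Two standard lemmas are placed in the appendix.

\textbf{General convention.} The letters $c,C$ stand for positive constants which may change at each occurrence. They are absolute unless a dependence is indicated. We write $\|\cdot\|_p$ for $L^p$-norms. By Markov's inequality, if $\|U\|_p\le Lp^a$ for all $p\ge2$, then
\begin{equation}\label{eq:tails}
\P(|U|\ge Lt)\le2\exp\{-c_at^{1/a}\},\qquad t\ge0 .
\end{equation}
All tail bounds below are proved in this moment form.

\section{Sudakov-type results with sharp rates}\label{sec:results}

\subsection{General setting and results}
Unless stated otherwise, we assume
\begin{equation}\label{eq:standing}
\E|X|^2=n,\qquad\E|X|^4<\infty .
\end{equation}
With $\xi=\langle X,Y\rangle/n$ as above, define $\Delta,\sigma\ge0$ by
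\[
\Delta^2:=\E\xi+\Big(\E\xi^2-\frac1n\Big)+\E\xi^3+\E\xi^4,\qquad\sigma^2:=\E\big(|X|-\sqrt n\big)^2 .
\]
Each of the four summands of $\Delta^2$ is non-negative, because with $\bar X:=X/\sqrt n$,
\begin{equation}\label{eq:tensors}
\E\xi^i=\|\E\bar X^{\otimes i}\|_\HS^2,\qquad\E\xi^2-\frac1n=\Big\|\E\bar X\bar X^T-\frac In\Big\|_\HS^2 .
\end{equation}
In particular $\Delta\ge(\E\xi^4)^{1/2}\ge\E\xi^2\ge1/n$.

\begin{theorem}\label{th:main}
Let $X$ satisfy \eqref{eq:standing}.
\begin{enumerate}
\item For any $t\ge0$,
\[
\nu_n\Big(\rho(F_\theta,\Phi)\ge t\Big(\Delta+\frac{\sigma^2}n\Big)\Big)\le2\exp\{-c\sqrt t\}.
\]
\item If $|X|^2=n$ almost surely, then
\[
c\,\Delta\le\E_\theta\,\rho(F_\theta,\Phi)\le C\Delta .
\]
\end{enumerate}
\end{theorem}

Part (2) characterizes the Klartag--Sodin rate. For a sequence of centered isotropic vectors with $|X|^2=n$, the mean distance is $O(1/n)$ if and only if $\E\langle X,Y\rangle^3=O(n)$ and $\E\langle X,Y\rangle^4=O(n^2)$. Some restriction on $|X|$ is needed for a lower bound, since the distance vanishes for standard Gaussian $X$.

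\begin{corollary}\label{cor:main}
Let $X$ be isotropic, with mean zero and finite fourth moments. Then
\[
\E_\theta\,\rho(F_\theta,\Phi)\le\frac{CL}n\qquad\text{and}\qquad\nu_n\big(n\rho(F_\theta,\Phi)\ge Lt\big)\le2\exp\{-c\sqrt t\}
\]
for all $t\ge0$, with each of the following choices of $L$:
\begin{enumerate}
\item $L=1+\Lambda$, where $\Lambda$ is the constant in \eqref{eq:Lambda};
\item $L=\beta_4$, if the coordinates of $X$ are independent;
\item $L=1$, if the law of $X$ is log-concave.
\end{enumerate}
\end{corollary}

Case (1) improves \eqref{eq:BCG}. It also removes the logarithm from \cite{BCG20b}, since a Poincar\'e inequality with constant $C_P$ gives $\Lambda\le4C_P$. Case (2) recovers the theorem of \cite{KS12}, including its tail estimate. Case (3) is case (1) combined with the fact that $\Lambda$ is bounded by an absolute constant for centered isotropic log-concave vectors. This was proved by Letwin \cite{Let26}, and it also follows from the dimension-free Poincar\'e inequality in \cite[Th.\ 1.1]{BKL26}. Nothing else in this paper depends on these two preprints. The order $1/n$ in (3) is attained by the Euclidean ball, see Section \ref{sec:lower}.

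\begin{example*}
Let $J$ be a set of $n/2$ positive integers and $X=\sqrt2(\cos ju,\sin ju)_{j\in J}$, with $u$ uniform on $[0,2\pi]$. Then $X$ is centered and isotropic, and $|X|^2=n$. Moreover, $\E\langle X,Y\rangle^i$ is the number $N_i$ of solutions of $j_1+\dots+j_i=0$ in $J\cup(-J)$. Hence
\[
\E_\theta\,\rho(F_\theta,\Phi)\asymp\big(N_3/n^3+N_4/n^4\big)^{1/2}.
\]
The exact order is $1/\sqrt n$ for $J=\{1,2,3,\dots\}$ and $1/n$ for $J=\{2,4,8,\dots\}$. For $J=\{1,4,9,\dots\}$, the classical counts $N_3=O(n\log n)$ and $N_4\asymp n^2\log n$ give the order $\sqrt{\log n}/n$.
\end{example*}

\subsection{Stiefel manifolds}
For $d\le n$, let $\nu_{n,d}$ be the uniform distribution on $W_{n,d}:=\{\Theta\in\R^{n\times d}\colon\Theta^T\Theta=I\}$. We write $F_\Theta(A):=\P(\Theta^TX\in A)$ and $F(A):=\int F_\Theta(A)\,d\nu_{n,d}$. Let $\gamma_d$ be the standard Gaussian measure on $\R^d$, and let $\mathcal A_{d,D}$ be the class of all sets
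\[
\{y\in\R^d\colon P_1(y)\le0,\dots,P_D(y)\le0\},
\]
where the $P_i$ are polynomials of degree at most $D$. For suitable $D$, it contains all orthants, simplices and ellipsoids.

\begin{theorem}\label{th:stiefel}
Let $X$ satisfy \eqref{eq:standing}. For any $d\le n$, $D\ge1$ and $t\ge0$,
\[
\nu_{n,d}\Big(\sup_{A\in\mathcal A_{d,D}}|F_\Theta(A)-\gamma_d(A)|\ge t\Big(\Delta+\frac{\sigma^2}n\Big)\Big)\le2\exp\{-c_{d,D}\sqrt t\}.
\]
\end{theorem}

Theorem \ref{th:main} (1) follows by taking $d=D=1$.

\subsection{Second moment assumptions}
Under Sudakov's original hypothesis, a simpler version of the argument gives an inequality of Dvoretzky--Kiefer--Wolfowitz type. Here \eqref{eq:standing} is not assumed.

\begin{theorem}\label{th:DKW}
Suppose that $\E\langle X,\theta\rangle^2\le M^2$ for all $\theta\in\S^{n-1}$, where $M>0$. For any $r>0$ and $t\ge0$,
\[
\nu_n\big(\rho(F_\theta,F)\ge\P(|X|<r)+t\big)\le2\exp\Big\{-\frac{c\,r^2t^2}{M^2}\Big\}.
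\]
If in addition $\E|X|^2=n$, then $\E_\theta\,\rho(F_\theta,\Phi)\le C(M/\sqrt n+\sigma^2/n)$.
\end{theorem}

For isotropic $X$ with $|X|^2=n$, the tail bound is $2e^{-cnt^2}$, as for a Lipschitz function on the sphere. This may be compared with Bobkov's bound \cite{Bob03} for the weaker L\'evy distance, which holds for all isotropic $X$ and has exponent of order $nt^4$. The example above shows that the rate $1/\sqrt n$ is sharp.

\section{Higher order concentration for Gaussian empirical processes}\label{sec:gauss}

\subsection{General setting and results}
Fix integers $k,d\ge1$. Let $\mu\ne0$ be a finite measure on a measurable space $T$, and let $t\mapsto v_t\in\S^{n-1}$ be measurable. For an $n\times d$ matrix $G$ with independent standard normal entries, put
\[
Z_t:=G^Tv_t,\qquad r(s,t):=\langle v_s,v_t\rangle .
\]
Each $Z_t$ has law $\gamma_d$, and $\E Z_sZ_t^T=r(s,t)I$. We measure the dependence by
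\[
b(t):=\int|r(s,t)|^k\,d\mu(s),\qquad m:=\int b\,d\mu,\qquad d\tilde\mu:=\frac bm\,d\mu .
\]
Note that $b>0$ $\mu$-almost everywhere, since almost every $v_t$ lies in the support of the image of $\mu$ on the sphere.

Let $(h_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma_d)$. For a function $g$ on $\R^d$, set $g^{\ge k}:=g-\sum_{|\alpha|<k}\langle g,h_\alpha\rangle h_\alpha$. For bounded measurable $f\colon T\times\R^d\to\R$, we write $f_t=f(t,\cdot)$ and
\[
S(f):=\int f_t(Z_t)\,d\mu(t),\qquad R_k(f):=\int f_t^{\ge k}(Z_t)\,d\mu(t).
\]
Since $h_\alpha(Z_t)$ belongs to the Wiener chaos of order $|\alpha|$, the variable $R_k(f)$ is the projection of $S(f)$ onto the chaoses of order at least $k$.

Let $\mathcal F$ be a class of measurable functions $T\times\R^d\to[0,1]$. We say that $\mathcal F$ has \emph{bracketing exponent} $V$ if, for every $\eps\in(0,1/2]$, it is covered by at most $\eps^{-V}$ brackets $\{f\colon f^-\le f\le f^+\}$, where $0\le f^-\le f^+\le1$ are measurable and $\iint(f^+-f^-)\,d\tilde\mu\,d\gamma_d\le\eps$.

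\begin{theorem}\label{th:max}
If $\mathcal F$ has bracketing exponent $V$, then for any $p\ge2$,
\[
\Big\|\sup_{f\in\mathcal F}|R_k(f)|\Big\|_p\le C_{k,d,V}\;p^{k/2}\Big(\iint|r(s,t)|^k\,d\mu(s)\,d\mu(t)\Big)^{1/2}.
\]
\end{theorem}

If the supremum is not measurable, it is to be replaced by a measurable majorant, which the proof provides. By \eqref{eq:tails}, the tails decay like $\exp\{-ct^{2/k}\}$, as is usual for concentration of order $k$. No smoothness of $f$ is required.

The growth $p^{k/2}$ is optimal. To see this, let $d=1$, let $\mu$ be uniform on $\{1,\dots,N\}$, and take $v_t=ae_0+\sqrt{1-a^2}\,e_t$ with orthonormal vectors $e_i$, and $f_t=g$. As first $N\to\infty$ and then $a\to0$, the ratio $R_k(f)/\sqrt m$ converges to $\langle g,h_k\rangle h_k(\langle G,e_0\rangle)$.

For indicators of half-lines, Theorem \ref{th:max} bounds the error made by truncating the Hermite expansion of the empirical distribution function of any standardized Gaussian vector. For stationary sequences, asymptotic results of this kind are the uniform reduction principle of Dehling and Taqqu \cite{DT89} and the limit theorems in \cite{Arc94,CM96}. For general correlation matrices and $k=1$, a variance bound at fixed $x$ is given in \cite{AS15}.

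\subsection{Methods of the proof}
We combine three devices. First, we pass to $k$-th derivatives, which produces the kernel $r^k$ in a pointwise estimate. Nourdin and Nualart \cite{NN20} used this idea, through Meyer's inequalities, to prove tightness in the Breuer--Major theorem. Second, we concentrate the resulting square function by the Brascamp--Lieb inequality. Third, we use chaining with a truncation that changes from level to level, as in Ossiander's theorem \cite{Oss87}. Here the truncated quantity is $b(t)$, so that points which are strongly correlated with the others leave the chain early.

\subsubsection{An iterated square function}
Let $(P_\tau)$ be the heat semigroup, $P_\tau g(x)=\E g(x+B_\tau)$, where $B$ is a standard Brownian motion in $\R^N$. Put $w_i(\tau):=(1-\tau)^{i-1}/(i-1)!$ and, for bounded measurable $g\colon\R^N\to\R$,
\[
q(g,B):=\int_0^1w_k(\tau)\,\|\nabla^kP_{1-\tau}g(B_\tau)\|_\HS^2\,d\tau .
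\]
We need the Burkholder--Davis--Gundy inequality in the following form \cite{Dav76,KS91}. If $(M_\tau)_{\tau\le1}$ is a continuous square integrable martingale in a separable Hilbert space, with $M_0=0$ and scalar quadratic variation $\langle M\rangle$, then
\begin{equation}\label{eq:BDG}
\big\||M_1|\big\|_p\le C\sqrt p\,\big\|\langle M\rangle_1^{1/2}\big\|_p,\qquad p\ge2 .
\end{equation}

\begin{lemma}\label{lem:square}
Let $g$ be bounded and measurable, and let $q=q(g,B)$.
\begin{enumerate}
\item We have $\E q=\|g^{\ge k}\|_{L^2(\gamma_N)}^2$, and $\|g^{\ge k}(B_1)\|_p\le(Cp)^{k/2}\|q\|_{p/2}^{1/2}$ for $p\ge2$.
\item If $|g|\le1$, then $\log\E e^{q/2}\le\E q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau<1$, let $M^{(i)}_\tau:=\nabla^iP_{1-\tau}g^{\ge k}(B_\tau)$. For $i<k$, the entries of $M_0^{(i)}$ are multiples of Hermite coefficients of $g^{\ge k}$ of degree $i$, so they vanish. It\^o's formula therefore gives
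\[
M^{(i)}_\tau=\int_0^\tau M_u^{(i+1)}\,dB_u,\qquad0\le i<k .
\]
Define $A_0:=g^{\ge k}(B_1)^2$ and $A_i:=\int_0^1w_i(\tau)\|M_\tau^{(i)}\|_\HS^2\,d\tau$ for $1\le i\le k$. As $g-g^{\ge k}$ is a polynomial of degree less than $k$, we have $A_k=q$. Since $\int_u^1w_i=w_{i+1}(u)$, It\^o's isometry and Fubini's theorem show that $\E A_0=\E A_1=\dots=\E A_k$.

The martingale $M^{(0)}$ has terminal value $g^{\ge k}(B_1)$ and quadratic variation $A_1$. For $1\le i<k$, the process $u\mapsto(M^{(i)}_{\tau\wedge u})_{\tau\in[0,1)}$ is a martingale in the Hilbert space of tensor-valued functions in $L^2(w_i\,d\tau)$. Its terminal value has squared norm $A_i$, and its quadratic variation is $A_{i+1}$. So \eqref{eq:BDG} gives $\|A_i^{1/2}\|_p\le C\sqrt p\,\|A_{i+1}^{1/2}\|_p$ for $0\le i<k$. This proves (1).

For (2) we use Khas'minskii's argument. Write $q=\int_0^1a_\tau\,d\tau$. By the Markov property, Brownian scaling and (1),
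\[
\E\Big[\int_\tau^1a_u\,du\,\Big|\,(B_u)_{u\le\tau}\Big]=\|\tilde g^{\ge k}\|^2_{L^2(\gamma_N)}\le1,\qquad\tilde g(y):=g(B_\tau+\sqrt{1-\tau}\,y).
\]
Expanding $q^j$ as $j!$ times an integral over $\tau_1<\dots<\tau_j$ and conditioning $j-1$ times, we get $\E q^j\le j!\,\E q$. Thus $\E e^{q/2}\le1+\sum_{j\ge1}2^{-j}\E q=1+\E q$.
\end{proof}

\subsubsection{The Brascamp--Lieb inequality}
From now on, $B$ is a standard Brownian motion in $\R^{n\times d}$ with $B_1=G$. Then $B^t:=B^Tv_t$ is a standard Brownian motion in $\R^d$ with $B_1^t=Z_t$. The next lemma is the geometric Brascamp--Lieb inequality of Ball and Barthe \cite{Bal89,Bar98} on Wiener space. We include a proof; for related stochastic arguments see \cite{Leh13}.

\begin{lemma}\label{lem:BL}
Let $\eta$ be a finite measure on $T$ with $\int v_tv_t^T\,d\eta\le\kappa I$, where $\kappa>0$. Let $(Y_t)$ be a jointly measurable family, either uniformly bounded or non-negative, such that $Y_t$ is a function of the path $B^t$. Then
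\[
\log\E\exp\Big\{\frac1\kappa\int Y_t\,d\eta\Big\}\le\frac1\kappa\int\log\E e^{Y_t}\,d\eta .
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume the family to be bounded. First let $\eta/\kappa=\sum_{i\le N}c_i\delta_{t_i}$, so that $\sum_ic_iv_{t_i}v_{t_i}^T\le I$. By It\^o's representation theorem, there are adapted $\R^d$-valued processes $u_i$ with
\[
Y_{t_i}-\log\E e^{Y_{t_i}}=\int_0^1\langle u_i,dB^{t_i}\rangle-\frac12\int_0^1|u_i|^2\,d\tau .
\]
Put $H:=\sum_ic_iv_{t_i}u_i^T$. The Cauchy--Schwarz inequality yields
\[
\|H\|_\HS^2=\sum_ic_i\langle H^Tv_{t_i},u_i\rangle\le\|H\|_\HS\Big(\sum_ic_i|u_i|^2\Big)^{1/2}.
\]
Consequently,
\[
\sum_ic_i\big(Y_{t_i}-\log\E e^{Y_{t_i}}\big)\le\int_0^1\langle H,dB\rangle-\frac12\int_0^1\|H\|_\HS^2\,d\tau ,
\]
and the exponential of the right-hand side has mean at most $1$.

For general $\eta\ne0$, sample $t_1,t_2,\dots$ independently from $\eta/\eta(T)$, fix $\kappa'>\kappa$, and let $c_i=\eta(T)/(N\kappa')$. Almost surely, the previous case applies for all large $N$. The law of large numbers, Fubini's theorem and bounded convergence give the claim with $\kappa'$ in place of $\kappa$. Finally let $\kappa'\downarrow\kappa$.
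\end{proof}

\subsection{Proofs}
Dividing $\mu$ by $\sqrt m$ does not change $\tilde\mu$. So we may assume throughout this subsection that $m=1$, and hence $d\tilde\mu=b\,d\mu$. We begin with a Bernstein-type bound for a single function.

\begin{proposition}\label{prop:bern}
Let $m=1$ and $\beta>0$. Suppose that $|f|\le1$ and that $f_t=0$ whenever $b(t)>\beta$. Then for any $p\ge2$,
\[
\|R_k(f)\|_p\le(Cp)^{k/2}\Big(\|f\|_{L^2(\tilde\mu\otimes\gamma_d)}+\sqrt p\,\beta^{1/k}\Big).
\]
\end{proposition}

\begin{proof}
Let $\eta$ be the restriction of $\tilde\mu$ to $\{b\le\beta\}$. Put $\Psi(x):=\int f_t(x^Tv_t)\,d\mu$ for $x\in\R^{n\times d}$, so that $R_k(f)=\Psi^{\ge k}(G)$. Fix $\tau<1$ and write $\Gamma_t:=\nabla^kP_{1-\tau}f_t(B^t_\tau)$. Up to the order of the indices, $\nabla^kP_{1-\tau}\Psi(B_\tau)=\int v_t^{\otimes k}\otimes\Gamma_t\,d\mu$. Using $2|\langle\Gamma_s,\Gamma_t\rangle|\le\|\Gamma_s\|_\HS^2+\|\Gamma_t\|_\HS^2$, we obtain
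\[
\|\nabla^kP_{1-\tau}\Psi(B_\tau)\|_\HS^2=\iint r(s,t)^k\langle\Gamma_s,\Gamma_t\rangle\,d\mu\,d\mu\le\int\|\Gamma_t\|_\HS^2\,d\eta .
\]
Lemma \ref{lem:square} (1) now gives
\begin{equation}\label{eq:Q}
\|R_k(f)\|_p\le(Cp)^{k/2}\|Q\|_{p/2}^{1/2},\qquad Q:=\int q(f_t,B^t)\,d\eta(t),
\end{equation}
as well as $\E Q\le\|f\|_{L^2(\tilde\mu\otimes\gamma_d)}^2$.

We claim that $\int v_tv_t^T\,d\eta\le\kappa I$ with $\kappa:=\beta^{2/k}$. The operator norm of this matrix equals that of the integral operator on $L^2(\eta)$ with kernel $r$. For $k=1$, Schur's test applies, since $\int|r(s,t)|\,d\eta(t)\le\beta b(s)\le\beta^2$ whenever $b(s)\le\beta$. For $k\ge2$, we use $\eta(T)\le1$ and $\eta\le\beta\mu$ to bound the norm by
\[
\Big(\iint r^2\,d\eta\,d\eta\Big)^{1/2}\le\Big(\iint|r|^k\,d\eta\,d\eta\Big)^{1/k}\le\beta^{2/k}.
\]

Apply Lemma \ref{lem:BL} with $Y_t=q(f_t,B^t)/2$. By Lemma \ref{lem:square} (2), we get $\E\exp\{(Q/2-\E Q)/\kappa\}\le1$. Since $y_+^\ell\le\ell^\ell e^y$ for $\ell\ge1$, it follows that $\|Q\|_{p/2}\le2\,\E Q+p\kappa$. Inserting this into \eqref{eq:Q} completes the proof.
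\end{proof}

\begin{proof}[Proof of Theorem \ref{th:max}]
In this proof, $C$ may depend on $k,d,V$. Fix $p\ge2$, and for $j\ge0$ set
\[
\beta_j:=(4^jp)^{-k/2},\quad\eps_j:=\beta_j^4,\quad T_j:=\{b\le\beta_j\},\quad D_j:=T_j\setminus T_{j+1}.
\]
With $K:=(\sum_{|\alpha|<k}h_\alpha^2)^{1/2}$, Bessel's inequality gives
\begin{equation}\label{eq:K}
|g(z)-g^{\ge k}(z)|\le\|g\|_{L^2(\gamma_d)}K(z),\qquad K(z)\le C(1+|z|^{k-1}).
\end{equation}

\emph{Step 1: points outside $T_0$.} Let $T':=T\setminus T_0$. Since $\int b\,d\mu=1$, we have $\mu(T')\le p^{k/2}$. Consider the seminorm $\mathcal N(x):=(\int_{T'}|\langle v_t,x\rangle|^k\,d\mu)^{1/k}$ on $\R^n$. With suitable signs $\epsilon_t$ depending on $x$,
\[
\mathcal N(x)^k=\Big\langle\int_{T'}\epsilon_tv_t^{\otimes k}\,d\mu,\;x^{\otimes k}\Big\rangle\le\sqrt m\,|x|^k=|x|^k ,
\]
so $\mathcal N$ is $1$-Lipschitz. For each column $G_i$ of $G$ we have $\E\mathcal N(G_i)\le C\mu(T')^{1/k}\le C\sqrt p$. Gaussian concentration then gives $\|\mathcal N(G_i)\|_{kp}\le C\sqrt p$. By \eqref{eq:K}, $|f_t^{\ge k}(z)|\le C(1+|z|^k)$, and therefore
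\begin{equation}\label{eq:heavy}
\Big\|\sup_{f\in\mathcal F}|R_k(f\one_{T'})|\Big\|_p\le C\Big\|\mu(T')+\sum_{i=1}^d\mathcal N(G_i)^k\Big\|_p\le Cp^{k/2}.
\end{equation}

\emph{Step 2: the chain.} For every $j\ge0$, cover $\mathcal F$ by at most $\eps_j^{-V}\le e^{C(p+j)}$ brackets of size $\eps_j$. Assign to each $f$ a bracket $f_j^-\le f\le f_j^+$ from this cover, and put $f_{-1}^-:=0$. Then
\begin{equation}\label{eq:chain}
R_k(f\one_{T_0})=\sum_{j\ge0}R_k\big((f_j^--f_{j-1}^-)\one_{T_j}\big)+\sum_{j\ge0}R_k\big((f-f_j^-)\one_{D_j}\big).
\end{equation}
Indeed, the terms with $j\le J$ differ from the left-hand side by $R_k((f-f_J^-)\one_{T_{J+1}})$. For every fixed $G$, this tends to zero, because $\mu(T_{J+1})\to\mu(b=0)=0$.

Let $\mathcal G_j$ be the set of all functions $(f_j^--f_{j-1}^-)\one_{T_j}$ and $(f_j^+-f_j^-)\one_{D_j}$ with $f\in\mathcal F$, and let $U_j:=\max_{g\in\mathcal G_j}|R_k(g)|$. The set $\mathcal G_j$ has at most $e^{C(p+j)}$ elements. Each of them is bounded by $1$ and vanishes outside $T_j$. Its squared norm in $L^2(\tilde\mu\otimes\gamma_d)$ is at most $1$ if $j=0$ and at most $\eps_j+\eps_{j-1}$ otherwise, hence always at most $C4^{-j}$. Proposition \ref{prop:bern} with exponent $p+j$ yields
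\begin{equation}\label{eq:links}
\|U_j\|_p\le|\mathcal G_j|^{1/(p+j)}\max_{g\in\mathcal G_j}\|R_k(g)\|_{p+j}\le Cp^{k/2}(1+j)^{(k+1)/2}\,2^{-j}.
\end{equation}
The first series in \eqref{eq:chain} is bounded by $\sum_jU_j$.

\emph{Step 3: the second series.} Let $g:=(f-f_j^-)\one_{D_j}$ and $w:=(f_j^+-f_j^-)\one_{D_j}$, so that $0\le g\le w$. Put $\bar K:=(\int K(Z_t)^2\,d\tilde\mu)^{1/2}$. On $D_j$ we have $\mu\le\tilde\mu/\beta_{j+1}$. Thus \eqref{eq:K} and the Cauchy--Schwarz inequality give
\[
|S(g)-R_k(g)|\le\frac1{\beta_{j+1}}\int\|g_t\|_{L^2(\gamma_d)}K(Z_t)\,d\tilde\mu\le\frac{\sqrt{\eps_j}}{\beta_{j+1}}\,\bar K=2^k\beta_j\bar K ,
\]
and the same holds for $w$. Since $0\le S(g)\le S(w)$ and $w\in\mathcal G_j$, we conclude that
\[
|R_k(g)|\le S(w)+2^k\beta_j\bar K\le U_j+2^{k+1}\beta_j\bar K .
\]
Altogether,
\[
\sup_{f\in\mathcal F}|R_k(f\one_{T_0})|\le2\sum_{j\ge0}U_j+Cp^{-k/2}\bar K .
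\]
By Minkowski's inequality, $\|\bar K\|_p\le\|K\|_{L^p(\gamma_d)}\le Cp^{(k-1)/2}$. The theorem now follows from \eqref{eq:heavy} and \eqref{eq:links}.
\end{proof}

\section{From Gaussian to spherical weights}\label{sec:proofs}

\subsection{Averaging over rotations}
Let $T\subset\R^n\setminus\{0\}$ be a Borel set, let $\mu$ be the law of $X$ restricted to $T$, and let $v_t:=t/|t|$. For $A\subset\R^d$, put $f^A(t,z):=\one_A(|t|z/\sqrt n)$ and $S(A):=S(f^A)$. For a function $U$ of $G$, we write
\[
(\mathcal MU)(G):=\int_{\mathrm O(n)}U(OG)\,dO
\]
for its average under the Haar probability measure. The operator $\mathcal M$ is positive and contracts every $L^p$.

Consider the polar decomposition $G=\Theta\Sigma$, where $\Sigma=(G^TG)^{1/2}$. The matrix $\Theta$ has law $\nu_{n,d}$, and
\[
S(A)=\P\big(\Theta^TX\in\sqrt n\,\Sigma^{-1}A,\ X\in T\big),
\]
where the probability refers to $X$ alone. The operator $\mathcal M$ averages over $\Theta$ and leaves $\Sigma$ fixed. Hence, if the class $\mathcal A$ is invariant under positive definite linear maps,
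\begin{equation}\label{eq:transfer}
\sup_{A\in\mathcal A}|F_\Theta(A)-F(A)|\le\P(X\notin T)+\sup_{A\in\mathcal A}|S(A)-\mathcal MS(A)| .
\end{equation}
This applies to $\mathcal A_{d,D}$ and, for $d=1$, to the half-lines $(-\infty,x]$. Both classes have a Borel parametrization by a Euclidean space, so the suprema are Lebesgue measurable. If $\mu=0$, the last term vanishes, and we may disregard this case.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{th:stiefel} and of Theorem \ref{th:main} (1)]
Here $C$ may depend on $d$ and $D$. Write $\lambda:=|X|/\sqrt n$ and $\delta:=\sigma^2/n=\E(\lambda-1)^2$. We take $T=\{t\colon1/2\le|t|/\sqrt n\le2\}$, so that $\P(X\notin T)\le4\delta$. In view of \eqref{eq:tails}, \eqref{eq:transfer}, Lemma \ref{lem:typical} and $\Delta\ge1/n$, it suffices to show that
\begin{equation}\label{eq:goal}
\Big\|\sup_{A\in\mathcal A_{d,D}}|S(A)-\mathcal MS(A)|\Big\|_p\le Cp^2(\Delta+\delta),\qquad p\ge2 .
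\end{equation}
Let $\varphi_d$ be the density of $\gamma_d$. Separating the Hermite terms of degree at most $3$, we have
\begin{equation}\label{eq:expansion}
S(A)=R_4(f^A)+\sum_{|\alpha|\le3}\int_AU_\alpha[a_{\alpha,y}]\,dy ,
\end{equation}
where $a_{\alpha,y}(\lambda):=\lambda^{-d}(h_\alpha\varphi_d)(y/\lambda)$ and
\[
U_\alpha[a]:=\E_X\big[a(\lambda)\one_T(X)\,h_\alpha(G^TX/|X|)\big].
\]

\emph{The remainder.} Under $\tilde\mu\otimes\gamma_d$, the density of $|t|z/\sqrt n$ is at most $4^d$ times that of $2z$. Since $\mathcal A_{d,D}$ is invariant under dilations, Lemma \ref{lem:brackets} shows that the class of all $f^A$ has a bracketing exponent depending only on $d$ and $D$. Moreover, $\iint r^4\,d\mu\,d\mu\le2^8\,\E\xi^4$. By Theorem \ref{th:max} with $k=4$, the $L^p$-norm of $\sup_A|R_4(f^A)|$ is at most $Cp^2\Delta$. The same then holds for $\sup_A|\mathcal MR_4(f^A)|$.

\emph{The terms of low degree.} The term $\alpha=0$ in \eqref{eq:expansion} is constant and cancels in \eqref{eq:goal}. Let $i:=|\alpha|\in\{1,2,3\}$. On $[1/2,2]$, the function $a_{\alpha,y}$ and its derivative are bounded by $Ce^{-|y|^2/10}$, which is integrable in $y$. By Minkowski's inequality, it is therefore enough to prove
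\begin{equation}\label{eq:low}
\|U-\mathcal MU\|_p\le Cp^{3/2}(\Delta+\delta)
\end{equation}
for $U=U_\alpha[a]$ with $|a|,|a'|\le1$ on $[1/2,2]$.

Put $H:=\E[a(\lambda)\one_T(X)(X/|X|)^{\otimes i}]$. If $i$ is odd, then $U$ is an odd function of $G$, so $\mathcal MU=0$. In this case $\E h_\alpha(Z_s)h_\alpha(Z_t)=r(s,t)^i$ gives $\|U\|_2=\|H\|_\HS$. If $i=2$, let $H^\circ$ be the traceless part of $H$. Then $U-\mathcal MU$ equals either $\langle H^\circ G_j,G_l\rangle$ for two different columns of $G$, or $\langle H^\circ G_j,G_j\rangle/\sqrt2$. Its $L^2$-norm is $\|H^\circ\|_\HS$.

In all cases, $U-\mathcal MU$ is a polynomial of degree at most $3$, so by hypercontractivity its $L^p$-norm is at most $p^{3/2}$ times its $L^2$-norm. It remains to bound $\|H\|_\HS$ for $i=1,3$, and $\|H^\circ\|_\HS$ for $i=2$, by $C(\Delta+\delta)$. To this end, write
\[
H=a(1)\,\E\bar X^{\otimes i}+\E\,g(X)\bar X^{\otimes i},\qquad g(X):=a(\lambda)\lambda^{-i}\one_T(X)-a(1).
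\]
By \eqref{eq:tensors}, the first term (its traceless part, if $i=2$) has norm at most $\Delta$. Further, $|g(X)|\le C\min(1,|\lambda-1|)$, so that $\E g(X)^2$ and $\E g(X)^4$ are at most $C\delta$. For $i=1$, the Cauchy--Schwarz inequality and \eqref{eq:tensors} give
\[
|\E\,g(X)\bar X|^2\le\E g(X)^2\,\|\E\bar X\bar X^T\|_{\rm op}\le C\delta\Big(\frac1n+\Delta\Big)\le C\delta\Delta .
\]
For $i=2,3$, we use $\|\E\,g(X)\bar X^{\otimes i}\|_\HS^2=\E\,g(X)g(Y)\xi^i$ and H\"older's inequality:
\begin{align*}
\E\,g(X)g(Y)\xi^2&\le\E g(X)^2\,(\E\xi^4)^{1/2}\le C\delta\Delta,\\
\E\,g(X)g(Y)\xi^3&\le(\E g(X)^4)^{1/2}(\E\xi^4)^{3/4}\le C\delta^{1/2}\Delta^{3/2}.
\end{align*}
All three bounds are at most $C(\Delta+\delta)^2$, and taking the traceless part does not increase the Hilbert--Schmidt norm. This proves \eqref{eq:low}, and hence \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
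We have to check that $\Delta+\sigma^2/n\le CL/n$. For centered isotropic $X$,
\[
\Delta^2=\frac{\E\langle X,Y\rangle^3}{n^3}+\frac{\E\langle X,Y\rangle^4}{n^4},\qquad\sigma^2\le\frac{\Var|X|^2}n .
\]
In case (1), the choice $A=I$ in \eqref{eq:Lambda} gives $\Var|X|^2\le\Lambda n$. The choice $A=YY^T$, conditionally on $Y$, gives
\[
\E\langle X,Y\rangle^4\le(1+\Lambda)\E|Y|^4\le(1+\Lambda)^2n^2 .
\]
Since $\E X_i=0$ and $\E X_i^2=1$, we have $\E X_i\langle AX,X\rangle\le\sqrt\Lambda\,\|A\|_\HS$ for symmetric $A$. By duality,
\[
\E\langle X,Y\rangle^3=\sum_{i=1}^n\|\E X_iXX^T\|_\HS^2\le\Lambda n .
\]
In case (2), independence gives $\Var|X|^2\le n\beta_4$, and
\[
\E\langle X,Y\rangle^3=\sum_i(\E X_i^3)^2\le n\beta_4,\qquad\E\langle X,Y\rangle^4\le3n^2+\sum_i(\E X_i^4)^2\le4n^2\beta_4^2 .
\]
Case (3) follows from (1) and the bound $\Lambda\le C$ of \cite{Let26,BKL26}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:DKW}]
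Take $d=1$ and $T=\{t\colon|t|\ge r\}$. Then $\int v_tv_t^T\,d\mu\le\kappa I$ with $\kappa:=M^2/r^2$. For an interval $A$ and $|z|\le1$, apply Lemma \ref{lem:BL} with $\eta=\mu$ and $Y_t=z(f_t^A(Z_t)-\E f_t^A(Z_t))$. As $e^y\le1+y+y^2$ for $|y|\le1$, this gives
\[
\log\E\exp\Big\{\frac z\kappa\big(S(A)-\E S(A)\big)\Big\}\le\frac{z^2}\kappa\,\E S(A).
\]
This is Bernstein's condition, and it implies
\begin{equation}\label{eq:bern1}
\|S(A)-\E S(A)\|_p\le C\big(\sqrt{p\kappa\,\E S(A)}+p\kappa\big),\qquad p\ge2 .
\end{equation}

Let $U$ be the supremum of $|S(A)-\E S(A)|$ over all half-lines $A=(-\infty,x]$. We show that $\|U\|_p\le C\sqrt{p\kappa}$. Since $U\le1$, we may assume $p\kappa\le1$. Let $J\ge0$ be the largest integer with $2^{-J}\ge p\kappa$. The measure $\E S$ has no atoms and total mass at most $1$. Choose nested partitions $\mathcal P_j$ of $\R$ into $2^j$ intervals of equal mass. A half-line which is a union of intervals from $\mathcal P_J$ is a disjoint union of at most one interval from each $\mathcal P_j$, $j\le J$. By monotonicity in $x$,
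\[
U\le2^{-J}+\sum_{j=0}^J\max_{A\in\mathcal P_j}|S(A)-\E S(A)| .
\]
By \eqref{eq:bern1} with exponent $p+j$, and because $p\kappa\le2^{-j}$, the $j$-th maximum has $L^p$-norm at most $C(1+j)2^{-j/2}\sqrt{p\kappa}$. Also $2^{-J}\le2p\kappa\le2\sqrt{p\kappa}$, and the bound on $U$ follows.

The last supremum in \eqref{eq:transfer} is at most $U+\mathcal MU$, so \eqref{eq:tails} gives the first assertion. For the second, take $r=\sqrt n/2$ and use $\P(|X|<r)\le4\sigma^2/n$, Lemma \ref{lem:typical} and $M\ge1$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{th:main} (2)]
Write $\rho:=\rho(F_\theta,\Phi)$. As $\sigma=0$, part (1) gives $\|\rho\|_4\le C\Delta$. Since $\|\rho\|_2\le\|\rho\|_1^{1/3}\|\rho\|_4^{2/3}$, it remains to show that $\|\rho\|_2\ge c\Delta$.

Here $F$ is the law of $\sqrt n\,\theta_1$. Its density is proportional to $(1-x^2/n)_+^{(n-3)/2}$. By Stirling's formula, it equals
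\[
\varphi_1(x)\Big(1-\frac{x^4-6x^2+3}{4n}+O(n^{-2})\Big)
\]
uniformly on $[-1,1]$. So the masses which $F$ and $\Phi$ give to $[-1,1]$ differ by $\varphi_1(1)/n+O(n^{-2})$. As $F\ne\Phi$ for every $n$, we obtain
\begin{equation}\label{eq:lower1}
\|\rho\|_2\ge\rho(F,\Phi)\ge c/n .
\end{equation}
Since $\Delta\le2$, this settles the claim for bounded $n$, and we may assume that $n$ is large.

Let $(\pi_i)$ be the orthonormal polynomials of $F$, with positive leading coefficients. The function $\theta\mapsto\pi_i(\langle X,\theta\rangle)$ is a zonal spherical harmonic of degree $i$. By the addition theorem,
\[
\E_\theta\,\pi_i(\langle X,\theta\rangle)\pi_j(\langle Y,\theta\rangle)=\delta_{ij}Q_i(\xi),
\]
where $Q_i$ is the Gegenbauer polynomial normalized by $Q_i(1)=1$. In particular, $q_i:=\E Q_i(\xi)\ge0$. Expanding the indicator of $(-\infty,2]$ in the basis $(\pi_i)$, we find
\[
\|\rho\|_2^2\ge\Var_\theta F_\theta(2)=\sum_{i\ge1}\Big(\int_{-\infty}^2\pi_i\,dF\Big)^2q_i .
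\]
As $n\to\infty$, the moments of $F$ converge to those of $\gamma_1$. Hence the $i$-th integral converges to $\int_{-\infty}^2h_i\,d\gamma_1=-h_{i-1}(2)\varphi_1(2)/\sqrt i$, which is non-zero for $1\le i\le4$. For large $n$, therefore,
\begin{equation}\label{eq:lower2}
\|\rho\|_2^2\ge c\,(q_1+q_2+q_3+q_4).
\end{equation}
Explicitly, $Q_1(\xi)=\xi$ and
\begin{gather*}
Q_2(\xi)=\frac{n\xi^2-1}{n-1},\qquad Q_3(\xi)=\frac{(n+2)\xi^3-3\xi}{n-1},\\
Q_4(\xi)=\frac{(n+2)(n+4)\xi^4-6(n+2)\xi^2+3}{n^2-1}.
\end{gather*}
It follows that
\[
\E\xi=q_1,\quad\E\xi^2-\frac1n\le q_2,\quad\E\xi^3\le q_1+q_3,\quad\E\xi^4\le q_2+q_4+\frac6{n^2}.
\]
Together with \eqref{eq:lower1} and \eqref{eq:lower2}, this gives $\Delta^2\le C\|\rho\|_2^2$.
\end{proof}

If $X$ is uniform on the Euclidean ball of radius $\sqrt{n+2}$, then $X$ is isotropic and log-concave. Each $F_\theta$ is the law of a coordinate of a uniform point on $\sqrt{n+2}\,\S^{n+1}$. So \eqref{eq:lower1}, in dimension $n+2$, shows that the rate in Corollary \ref{cor:main} (3) is optimal.

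\appendix
\section{Auxiliary tools}

\subsection{The typical distribution}
For $d=1$, bounds of the following type are due to Bobkov, Chistyakov and G\"otze, cf.\ \cite{BCG23}.

\begin{lemma}\label{lem:typical}
If $\E|X|^2=n$, then $|F(A)-\gamma_d(A)|\le C_d(1+\sigma^2)/n$ for all Borel sets $A\subset\R^d$.
\end{lemma}

\begin{proof}
The measure $F$ is the law of $\lambda\sqrt n(\theta_1,\dots,\theta_d)$, where $\lambda=|X|/\sqrt n$ and $\theta\sim\nu_n$ are independent. By \cite{DF87}, the total variation distance between the law of $\sqrt n(\theta_1,\dots,\theta_d)$ and $\gamma_d$ is at most $2(d+3)/(n-d-3)$ if $n\ge d+4$. So it is always at most $C_d/n$.

It remains to compare $\gamma_d$ with $\E\gamma^{(\lambda^2)}$, where $\gamma^{(u)}$ is the centered Gaussian law with covariance $uI$. Let $\dot\gamma$ be the derivative of $\gamma^{(u)}$ at $u=1$, which is a finite signed measure. Then
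\[
\|\gamma^{(u)}-\gamma_d-(u-1)\dot\gamma\|_{\rm TV}\le C_d(\sqrt u-1)^2,\qquad u\ge0 .
\]
This follows from Taylor's formula for $u\in[1/2,2]$, and from the triangle inequality otherwise. Now put $u=\lambda^2$ and take expectations, using $\E\lambda^2=1$.
\end{proof}

\subsection{Brackets for polynomial inequalities}

\begin{lemma}\label{lem:brackets}
There is $V=V(d,D)$ with the following property. For every $\eps\in(0,1/2]$, there are at most $\eps^{-V}$ pairs of Borel sets $A^-\subset A^+$ with $\gamma_d(A^+\setminus A^-)\le\eps$, such that each $A\in\mathcal A_{d,D}$ satisfies $A^-\subset A\subset A^+$ for one of the pairs.
\end{lemma}

\begin{proof}
Since brackets may be intersected, it is enough to treat the sets $\{P\le0\}$ with $\deg P\le D$ and $\|P\|_{L^2(\gamma_d)}=1$. These polynomials form the unit sphere of a Euclidean space of dimension $N=N(d,D)$. For $u\in(0,1)$, this sphere has a $u$-net with at most $(3/u)^N$ elements. If $P_0$ is a point of the net within distance $u$ of $P$, then $|P-P_0|\le uK_0$, where $K_0:=(\sum_{|\alpha|\le D}h_\alpha^2)^{1/2}$. Hence
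\[
\{P_0\le-uK_0\}\subset\{P\le0\}\subset\{P_0\le uK_0\}.
\]
The Carbery--Wright inequality \cite{CW01} states that $\gamma_d(|P_0|\le s)\le CDs^{1/D}$ for $s>0$. So the difference of the two outer sets has measure at most
\[
\gamma_d(|P_0|\le\sqrt u)+\gamma_d(K_0>1/\sqrt u)\le CDu^{1/(2D)}+Nu .
\]
It remains to take for $u$ a sufficiently large power of $\eps$.
\end{proof}

\end{document}
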